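# Identifiability by Elimination: An Elementary Proof for Trend and Seasonality Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the identifiability theorem of Cho and Matteson (2026): a penalized trend-seasonality decomposition is unique exactly when the null spaces of its penalties are linearly independent. The proof removes one scalar unknown at a time by moving to the vertex of a parabola. It (1) needs no normal equations, matrix lemmas, projection theorem or compactness, (2) yields existence and uniqueness in the same step, and (3) covers several penalties per component without change. We also compute the exact number of undetermined directions for the standard seasonal operators, which corrects one corollary of the original paper.

## 1 Introduction

An additive decomposition writes a time series as a trend, several seasonal components and a remainder. There are more unknowns than observations, so the components are usually estimated by penalized least squares. They can be interpreted separately only if this problem has a single solution.

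Cho and Matteson (2026) characterized uniqueness as the foundation of their Bayesian method, BASTION. Their Theorem 1 allows one penalty per component, and their Theorem 2 allows several. In both, the condition is that the unpenalized subspaces of the components be linearly independent.

In this paper, we prove both theorems at full strength with one short argument. The objective is a weighted sum of squares, and independence says that *the quantities being squared determine the unknowns*. This property makes the objective a parabola in any one unknown. It also survives when that unknown is replaced by its optimal value, so the unknowns can be removed until none is left.

Section 2 discusses earlier proofs and the origin of the elimination step. Section 3 proves the two theorems and states their consequences for seasonal operators. Section 4 concludes. The appendix contains a dimension count that neither theorem uses.

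## 2 Related Work

Cho and Matteson (2026, Appendices A.1 and A.4) differentiate the objective and study the block matrix of the resulting equations. They show by a positivity argument that the blocks of a null vector sum to zero, prove that $\ker D'D=\ker D$, and count dimensions. For several penalties they repeat the analysis with a further lemma on sums of positive semidefinite matrices. We keep only their dimension count, which translates between the two forms of the condition.

The criterion has older relatives. Buja, Hastie and Tibshirani (1989) treat additive models whose smoothers are symmetric with eigenvalues in $[0,1]$. They show that nonuniqueness, or *concurvity*, arises exactly from linear dependence among the eigenspaces for eigenvalue one. For the smoothers $(I+\lambda D'D)^{-1}$ this is Theorem 1 below. Their argument also runs through the normal equations.

The shortest route we know of in the literature is the stacking argument for Tikhonov regularization (see Björck, 1996). One writes the penalties as extra observations and quotes the theorem that least squares has a unique solution exactly when the design has full column rank. With that theorem granted, the route takes fewer lines than ours, but the quoted theorem is the whole of the nontrivial direction. Its usual proofs rest on orthogonal projection, the normal equations or a matrix factorization. We share the first observation of this route and need none of those tools, so our gain over it lies in prerequisites.

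The elimination step is classical. Gauss reduced sums of squares by completing squares, as Lagrange had done for quadratic forms (see Grcar, 2011). Laplace substituted for one unknown at a time in the residuals themselves, a computation now read as modified Gram–Schmidt (see Langou, 2009). Gleich (2023) obtains this solver from a one-variable minimization, as we do. We claim no novelty for the step. Our contribution is to use it as the entire identifiability proof, with the independence condition as the property carried through the induction.

## 3 Decomposition as a Sum of Squares

Let $y\in\mathbb R^N$ be the observed series. A decomposition is a tuple $x=(x_0,\dots,x_P)$ of vectors in $\mathbb R^N$, where $x_0$ is the trend and $x_1,\dots,x_P$ are the seasonal components. Given arbitrary real matrices $D_j$ with $N$ columns and weights $\lambda_j>0$, the estimator minimizes

$$
F(x)=\Big\|y-\sum_{j=0}^P x_j\Big\|_2^2+\sum_{j=0}^P\lambda_j\|D_jx_j\|_2^2. \tag{1}
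$$

In the notation of Cho and Matteson, $D_0=D_T$ and $D_j=D_{S,j}$. The decomposition is *identifiable* if $F$ has exactly one minimizer.

### 3.1 Identifiability

By definition, subspaces $V_0,\dots,V_P$ of $\mathbb R^N$ are *linearly independent* if

$$
K:=\Big\{(u_0,\dots,u_P):\ u_j\in V_j\text{ for all }j,\ \ \sum_j u_j=0\Big\}
$$

is zero. Since $K$ is the kernel of the addition map from $V_0\times\dots\times V_P$ onto $\sum_jV_j$, rank-nullity gives

$$
\dim K=\sum_j\dim V_j-\dim\sum_jV_j. \tag{2}
$$

The two conditions in the following theorem are therefore equivalent.

**Theorem 1 (Identifiability condition).** *Let $V_j=\ker D_j$. For any $y$ and any positive weights, (1) has exactly one minimizer if and only if $V_0,\dots,V_P$ are linearly independent, that is, if and only if $\sum_j\dim V_j=\dim\sum_jV_j$.*

*Proof.* Call the entries of $y-\sum_jx_j$ and of $D_0x_0,\dots,D_Px_P$ the *residuals*. They are affine functions $r_i$ of the scalar unknowns, and $F=\sum_i\omega_ir_i^2$ with every $\omega_i>0$. Two decompositions have the same residuals exactly when their difference lies in $K$.

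If $K\neq\{0\}$, adding a nonzero element of $K$ to any minimizer gives another one, so there is no unique minimizer.

If $K=\{0\}$, the residuals determine the unknowns. We show, by induction on the number of unknowns, that every positively weighted sum of squared affine residuals with this property has exactly one minimizer. With no unknowns the domain is a single point. Otherwise, pick one scalar unknown $z$, call the rest $w$, and write $r_i=a_iz+b_i(w)$. Some $a_i$ is nonzero, because the residuals determine $z$. For fixed $w$, then, $F$ is an upward parabola in $z$, whose only minimum is at

$$
z=g(w):=-\frac{\sum_i\omega_ia_i\,b_i(w)}{\sum_i\omega_ia_i^2}.
$$

Hence $(z,w)$ minimizes $F$ if and only if $z=g(w)$ and $w$ minimizes $F(g(w),w)$. The residuals $r_i(g(w),w)$ of this smaller problem are affine in $w$, since $g$ is. They determine the point $(g(w),w)$, and so they determine $w$. By induction, exactly one $w$ minimizes. ∎

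**Remark (Constraints and the solution set).** Let $C$ be any linear subspace of decompositions. With coordinates on $C$ as the unknowns, the same proof shows that $F$ has exactly one minimizer on $C$ if and only if $C\cap K=\{0\}$. Now take $C$ to be a complement of $K$. Since shifts by $K$ leave $F$ unchanged, the unconstrained minimizers form one translate of $K$. Thus a minimizer always exists, and (2) counts the undetermined directions. This recovers the general nullity formula of Cho and Matteson.

For the corollaries, the seasonal periods satisfy $2\le k_j<N$. We use the following operators, each with one row for every complete window.

| Operator | Entry of $Dv$ | Range |
|---|---|---|
| Second difference | $v_t-2v_{t-1}+v_{t-2}$ | $3\le t\le N$ |
| Seasonal difference | $v_t-v_{t-k}$ | $k+1\le t\le N$ |
| Seasonal recurrence | $v_t+v_{t-1}+\dots+v_{t-k+1}$ | $k\le t\le N$ |

In all three corollaries, the trend is penalized by the second difference.

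**Corollary 1.1 (Single seasonality).** *Let $P=1$. Under the recurrence operator the decomposition is identifiable. Under the seasonal difference it is determined exactly up to moving a constant between trend and season.*

*Proof.* The space $V_0$ consists of the sequences $v_t=\alpha+\beta t$. Either seasonal operator forces $v_{k+1}=v_1$ on its kernel; for the recurrence, subtract the first two rows. So $V_0\cap V_1$ contains only constant vectors. The seasonal difference annihilates all of them, and the recurrence annihilates only zero. Since $K=\{(v,-v):v\in V_0\cap V_1\}$, the Remark gives both claims. ∎

With several periods, the answer depends on the number $\rho$ of complex numbers that are a $k_j$-th root of unity for some $j$. Inclusion-exclusion on these finite sets gives

$$
\rho=\sum_{\emptyset\ne J\subseteq\{1,\dots,P\}}(-1)^{|J|+1}\gcd(k_j:j\in J).
$$

**Corollary 1.2 (Multiple seasonalities).** *Let $P\ge1$. Suppose that $s$ seasonal components use the recurrence and the other $P-s$ use the seasonal difference. Then*

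$$
\dim K=2+\sum_{j=1}^Pk_j-s-\min(N,\rho+1). \tag{3}
$$

*The decomposition is identifiable if and only if $s=P$, the periods are pairwise coprime, and $N\ge2+\sum_j(k_j-1)$.*

*Proof.* Each row space consists of the multiples of one polynomial, so (2) can be evaluated from a least common multiple. Appendix A.1 gives the complete calculation. ∎

For $N\ge\rho+1$ and $s=0$, formula (3) agrees with the inclusion-exclusion count of Cho and Matteson. For $N\ge\rho+1$ and $s=P$, it is smaller than their count by $P-1$. They take the kernel of the recurrence to have dimension $k$, whereas its dimension is $k-1$ when every complete window is penalized. Their Corollary 1.2, which asserts nonidentifiability whenever $P>1$, therefore needs an exception. For example, periods $7$ and $365$ with recurrence penalties are identifiable as soon as $N\ge372$. Their two theorems are unaffected.

### 3.2 Several Penalties per Component

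Now give component $j$ arbitrary operators $D_j^1,\dots,D_j^{q_j}$ with weights $\lambda_j^m>0$:

$$
F(x)=\Big\|y-\sum_{j=0}^Px_j\Big\|_2^2+\sum_{j=0}^P\sum_{m=1}^{q_j}\lambda_j^m\|D_j^mx_j\|_2^2. \tag{4}
$$

**Theorem 2 (Identifiability with several penalties).** *Let $V_j=\bigcap_m\ker D_j^m$. For any $y$ and any positive weights, (4) has exactly one minimizer if and only if $V_0,\dots,V_P$ are linearly independent, that is, if and only if $\sum_j\dim V_j=\dim\sum_jV_j$.*

*Proof.* Take as residuals the entries of $y-\sum_jx_j$ and of every $D_j^mx_j$. Two decompositions again have the same residuals exactly when their difference lies in $K$. The rest of the proof of Theorem 1 applies word for word, as does the Remark. ∎

**Corollary 2.1 (Mixed differencing).** *Suppose that each seasonal component is penalized by the second difference together with either*

1. *the seasonal difference, under the constraint $\mathbf 1'x_j=0$, or*
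2. *the seasonal recurrence.*

*Then the decomposition is identifiable for every $P\ge1$.*

*Proof.* Let $C$ be the subspace defined by the constraints, and let $u\in C\cap K$. As in Corollary 1.1, each $u_j$ with $j\ge1$ is constant. The constraint or the recurrence makes this constant zero, and then $u_0=-\sum_{j\ge1}u_j=0$. So $C\cap K=\{0\}$, and the Remark applies. ∎

## 4 Conclusion

Independence of the penalty null spaces means that the residuals determine the decomposition, and this property is preserved when one unknown is minimized out. Both identifiability theorems follow from that observation and the formula for the vertex of a parabola.

The proof allows a separate positive weight for each residual, so it also covers fixed time-varying variances and fixed local shrinkage scales. It does not address uniqueness of a joint posterior mode when those scales are themselves estimated.

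# Supplementary Materials

## A PROOFS

### A.1 Proof of Corollary 1.2

Coprimality of differencing polynomials is a standard condition in signal extraction (McElroy, 2008), and length thresholds of this kind for periodic sequences go back to Fine and Wilf (1965). The calculation below is in that tradition but uses no result from either paper.

Identify $v\in\mathbb R^N$ with the polynomial $\sum_tv_tX^{t-1}$. Put $p_0=(X-1)^2$. For $j\ge1$, put $p_j=X^{k_j}-1$ under the seasonal difference and $p_j=(X^{k_j}-1)/(X-1)$ under the recurrence.

The rows of $D_j$ are the polynomials $X^ip_j$ with $0\le i<N-\deg p_j$. Hence the row space $V_j^\perp$ consists of the multiples of $p_j$ of degree less than $N$, and $\dim V_j=\deg p_j$.

Let $L=\operatorname{lcm}(p_0,\dots,p_P)$. The space $\big(\sum_jV_j\big)^\perp=\bigcap_jV_j^\perp$ consists of the multiples of $L$ of degree less than $N$, so it has dimension $\max(N-\deg L,0)$. By (2),

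$$
\dim K=\sum_{j=0}^P\deg p_j-\min(N,\deg L). \tag{5}
$$

The sum of the degrees is $2+\sum_jk_j-s$. The polynomial $L$ has a double root at $1$, a simple root at each of the other $\rho-1$ roots of unity counted by $\rho$, and no further roots. Thus $\deg L=\rho+1$, which proves (3).

Finally, $\deg L\le\sum_j\deg p_j$, with equality exactly when the $p_j$ are pairwise coprime. So (5) vanishes if and only if they are pairwise coprime and $N\ge\sum_j\deg p_j$. A seasonal difference polynomial shares the root $1$ with $p_0$, and a recurrence polynomial does not. Two recurrence polynomials share $\gcd(k_i,k_j)-1$ roots. The $p_j$ are therefore pairwise coprime exactly when $s=P$ and the periods are pairwise coprime. In that case $\sum_j\deg p_j=2+\sum_j(k_j-1)$, and Theorem 1 gives the stated criterion. ∎
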